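\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\bE{\mathbf E}
\def\bP{\mathbf P}
\def\calX{\mathcal X}
\def\calH{\mathcal H}
\def\calA{\mathcal A}
\def\rw{\mathrm{rw}}
\allowdisplaybreaks

\begin{document}

\title{The Exact Capacity Independent Risk of\\ Regression with Imperfect Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capacity independent error bounds for kernel regression hold for every bounded kernel and every input distribution, and their rates are known to be optimal. We ask which of the problems they cover is the hardest, and what its risk is at a given sample size $N$. Suppose the input distribution is known and the target satisfies a source condition of order $0<r\le\frac12$, a range that contains all imperfect kernels. We prove that the hardest problem is to learn the value of a function at one rare point. Without noise, the minimax risk equals $\max_p p^{2r}(1-p)^N$ for every $N$, and a one pass algorithm attains it. With unexplained variance $\sigma^2\le N/440$, the minimax risk of response weighted algorithms equals $\max_p\bE[p^{2r}\sigma^2/(\sigma^2+p^{2r}B)]$, where $B$ is binomial with parameters $N$ and $p$. It is attained by repeatedly fitting leave one out residuals, and nonlinear algorithms can gain only a factor tending to one. For fixed $\sigma>0$ the identity holds for every $r>0$ and all large $N$. For $r\le\frac12$, unlabeled inputs can replace knowledge of the input distribution at an explicit cost. We also obtain a sharp bound on the learning curves of invariant Gaussian processes.
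\end{abstract}

\section{Introduction}

An error bound for kernel regression is called capacity independent if it uses nothing about the kernel except a bound on its diagonal. Such bounds are especially useful when the kernel is imperfect, that is, when the regression function lies outside the reproducing kernel Hilbert space. Building on the leave one out method of Zhang \cite{Zhang}, Sun and Wu \cite{SW} proved bounds of this kind for kernel ridge regression (KRR), its bias corrected version, and their distributed forms. They singled out the class of \emph{response weighted} algorithms, whose output is linear in the responses, and they kept track of the unexplained variance $\sigma^2$ all the way down to the noise free case. Under a source condition of order $r\le\frac12$, the resulting error has order $(\sigma^2/N)^{2r/(2r+1)}+N^{-2r}$.

A bound that holds for all kernels and all input distributions is governed by the worst of them. Which one is that? A simple candidate is a point of small probability that is orthogonal to all other inputs and may be missing from the sample. But one could expect correlated inputs to be worse, because an error made in one eigendirection then spreads to the others. In classification the corresponding candidate is indeed not the worst: missing points give a lower bound with a factor $1/e$ \cite{HLW}, whereas the leave one out upper bound, which has no such factor, is asymptotically exact \cite{LLS}.

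We show that in kernel regression with a given input distribution, the rare point is exactly the worst case at finite sample sizes. The paper makes three contributions.
\begin{itemize}
\item We determine the noise free minimax risk for every $N$ and every $0<r\le\frac12$. For $r=\frac12$ it is $N^N/(N+1)^{N+1}\sim1/(eN)$. It is attained by stochastic gradient descent with a power of the kernel that changes at every step.
\item We determine the minimax risk of response weighted algorithms under noise. Sun and Wu observed that bias correction amounts to fitting residuals. Our algorithm fits leave one out residuals and repeats this $N$ times. Its analysis loses nothing, not even a lower order term.
\item We remove the need to know the input distribution by using $M$ unlabeled inputs. Without noise this costs a factor $1+N/(M+1)$. We also show that some information about the inputs is necessary for the exact formula.
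\end{itemize}

Section \ref{sec:results} states the results and compares them with earlier work. Section \ref{sec:framework} analyzes repeated residual fitting, and Section \ref{sec:pre} collects the lemmas needed to tune it. Sections \ref{sec:free}, \ref{sec:noise} and \ref{sec:unknown} treat noise free learning, learning with noise, and unknown input distributions. Section \ref{sec:conclusion} lists what remains open.

\section{Problem setting and main results}
\label{sec:results}

Let $D=\{(x_i,y_i)\}_{i=1}^N$ be an i.i.d.\ sample from a distribution $\rho$ on $\calX\times\mathbb R$ with input marginal $\mu$. Put $f^*(x)=\bE[y|x]$ and $\xi=y-f^*(x)$. The norm and inner product of $L^2_\mu$ carry no subscript. Let $K$ be a measurable positive semidefinite kernel with $K(x,x)\le1$ and with a separable reproducing kernel Hilbert space $\calH_K$. Let $L$ be its integral operator on $L^2_\mu$, with positive eigenvalues $\tau_j\le1$ and orthonormal eigenfunctions $\phi_j$ chosen in $\calH_K$. The functions $\sqrt{\tau_j}\phi_j$ are orthonormal in $\calH_K$, so
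\begin{equation}\label{eq:bessel}
\sum_j\tau_j\phi_j(x)^2\le K(x,x)\le1 .
\end{equation}
We use the two assumptions of \cite{SW}, and we write $s=2r$ throughout.

\medskip
\noindent{\bf Assumption 1.} $\bE[\xi^2]\le\sigma^2$.

\medskip
\noindent{\bf Assumption 2.} $\|L^{-r}f^*\|^2=\sum_j\tau_j^{-s}\langle f^*,\phi_j\rangle^2\le1$.

\medskip
\noindent Here $\|L^{-r}f\|=\infty$ if $f$ is outside the closed span of the $\phi_j$. Other bounds on $K(x,x)$ and $\|L^{-r}f^*\|$ reduce to these by rescaling $K$ and $y$.

An algorithm is response weighted if its output is $\sum_iy_ih_i$ with functions $h_i$ that do not depend on the responses. The capacity independent minimax risk is
$$
R_N=\sup_{K,\mu}\ \inf_{\calA}\ \sup_\rho\ \bE\|\calA(D)-f^*\|^2 ,
$$
where $\rho$ has marginal $\mu$ and satisfies both assumptions. We write $R_N^\rw$ when $\calA$ is required to be response weighted. In these definitions the algorithm may depend on $\mu$. Section \ref{subsec:unknown} treats algorithms that do not.

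The results are expressed through
$$
\Psi_N(p)=\bE\left[\frac{p^s\sigma^2}{\sigma^2+p^sB}\right],\quad B\sim\mathrm{Bin}(N,p),
\qquad\quad \Psi_N^*=\max_{0<p\le1}\Psi_N(p).
$$
For $\sigma=0$ we take the limit, $\Psi_N(p)=p^s(1-p)^N$. Lemma \ref{lem:lower} shows that $\Psi_N(p)$ is the error forced by a single point of probability $p$.

Two more pieces of notation are needed. For functions $g,W\ge0$ on $(0,1]$ with $g(\tau)^2/\tau$ bounded, let
$$
K^g_x=\sum_jg(\tau_j)\phi_j(x)\phi_j\in L^2_\mu,\qquad
\|h\|_W^2=\sum_jW(\tau_j)\langle h,\phi_j\rangle^2 .
$$
Then $\bE[h(x)K_x^g]=g(L)h$, and \eqref{eq:bessel} gives
\begin{equation}\label{eq:budget}
W(\tau)g(\tau)^2\equiv\beta\tau\quad\Longrightarrow\quad\|K_x^g\|_W^2\le\beta\ \text{ for all }x .
\end{equation}
Random elements of $L^2_\mu$ will be evaluated only at inputs independent of them, so these values are well defined almost surely.

\subsection{Noise free learning}

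Let $p=s/(N+s)$ and $\alpha_t=s(N-t)/N$. Starting from $f_0=0$, define
\begin{equation}\label{eq:onepass}
f_t=f_{t-1}+\big(y_t-f_{t-1}(x_t)\big)K^{g_t}_{x_t},\qquad
g_t(\tau)=p\,(\tau/p)^{(1+\alpha_t)/2},\qquad1\le t\le N.
\end{equation}
During this single pass the power of the kernel decreases from about $r+\frac12$ to $\frac12$.

\begin{theorem}\label{thm:free}
Let $\sigma=0$ and $0<r\le\frac12$. For every $N\ge1$,
$$
R_N=R_N^\rw=\Psi_N^*=\frac{(2r)^{2r}N^N}{(N+2r)^{N+2r}} .
$$
The last iterate of \eqref{eq:onepass} attains this bound.
\end{theorem}

In particular, $R_N\sim(2r/e)^{2r}N^{-2r}$.

\subsection{Learning with noise}

\begin{theorem}\label{thm:noise}
Let $\sigma>0$. The identity
$$R_N^\rw=\Psi_N^*$$
holds in each of the following cases:
\begin{enumerate}
\item[{\rm(i)}] $0<r\le\frac12$ and $N\ge440\,\sigma^2$;
\item[{\rm(ii)}] $r>0$ and $N\ge C_r\max(\sigma^2,\sigma^{-1/r})$, where $C_r$ depends only on $r$.
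\end{enumerate}
Moreover, for fixed $r$ we have $R_N/R_N^\rw\to1$ if $\sigma$ is fixed and $N\to\infty$. When $r\le\frac12$ this holds along every sequence with $N/(1+\sigma^2)\to\infty$.
\end{theorem}

The constant $440$ has not been optimized. For fixed $\sigma$, the proof gives $\Psi_N^*\sim\frac1{1+s}(s\sigma^2/N)^{s/(1+s)}$. Case (i) also covers the whole transition to the noise free regime. There $\sigma$ has order $N^{-r}$, the rare point is expected to appear only a bounded number of times, and the randomness of the inputs affects the leading constant.

The two theorems have a consequence for KRR itself, which does not use $\mu$. Recall that the posterior mean of a Gaussian process is KRR with the covariance as its kernel.

\begin{corollary}\label{cor:gp}
Let a compact group act continuously and transitively on a compact metric space $\calX$, and let $\mu$ be the invariant probability measure. Let $f^*$ be a centered Gaussian process with a continuous invariant covariance whose eigenvalues satisfy $\sum_j\omega_j^{1/(1+s)}\le1$. Suppose the noise is independent $N(0,\sigma^2)$ and $(N,r,\sigma)$ is covered by Theorem \ref{thm:free} or \ref{thm:noise}. Then the posterior mean $\hat f$ satisfies $\bE\|\hat f-f^*\|^2\le\Psi_N^*$.
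\end{corollary}

For example, without noise, rescaling gives
$$
\bE\|\hat f-f^*\|^2\le\frac{N^N}{(N+1)^{N+1}}\Big(\sum_j\sqrt{\omega_j}\Big)^2
$$
for every such process. Equality holds for i.i.d.\ Gaussian values on a set of $N+1$ points.

\subsection{Unknown input distribution}
\label{subsec:unknown}

\begin{theorem}\label{thm:pool}
Let $0<r\le\frac12$ and $N\ge440\,\sigma^2$. Suppose that $M\ge0$ further independent inputs from $\mu$ are observed without responses. There is a response weighted algorithm, not depending on $\mu$, whose error under Assumptions 1 and 2 is at most
$$
\Big(1+\frac N{M+1}\Big)\Psi_N^*\quad\text{if }\sigma=0,\qquad\qquad
\Big(1+\frac N{M+1}\Big)^N\Psi_N^*\quad\text{if }\sigma>0 .
$$
\end{theorem}

Our lower bounds remain valid when unlabeled inputs are observed. So this algorithm has the optimal leading constant when $M/N\to\infty$ in the first case, and when $M/N^2\to\infty$ in the second. Without unlabeled data we have the following partial answer.

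\begin{proposition}\label{prop:supervised}
Let $r=\frac12$ and $\sigma=0$, and consider algorithms that use only $K$ and $D$.
\begin{enumerate}
\item[{\rm(i)}] One such algorithm has error at most $\frac2{3(N+1)}+\frac1{(N+1)^2}$.
\item[{\rm(ii)}] For $N=1$ there is a kernel for which every such algorithm has worst case error at least $\frac{114}{455}>\frac14=\Psi_1^*$.
\end{enumerate}
\end{proposition}

\subsection{Comparison with literature}

The rates in Theorems \ref{thm:free} and \ref{thm:noise} are known; see \cite{Zhang,CDV,JCO,LC,SW}, and \cite{LPW} for noise free KRR under eigenvalue conditions. What is new, to our knowledge, is the exact risk and the identification of the worst problem.

Consider first $r=\frac12$ and $\sigma=0$. After tuning the regularization parameter, the KRR bound of Sun and Wu \cite{SW} is $8/N$, and that of Mourtada and Rosasco \cite{MR} is $4/N$. The best earlier bound we know is $1/(N+1)$, which follows from the online analysis in \cite{CLW} by averaging. Proposition \ref{prop:supervised} lowers its leading constant to $2/3$ in the same setting. With enough unlabeled data the constant becomes $1/e$, and this cannot be improved. For $r<\frac12$ and bounded responses, Jun, Cutkosky and Orabona \cite{JCO} proved a noise free bound that optimizes to $s^{-s}(1-s)^{s-1}N^{-s}$, without using $\mu$. At $r=\frac14$ this is $2/\sqrt N$, whereas $R_N\sim0.43/\sqrt N$.

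Several earlier results concern the minimax risk for one given design. Pinsker's theorem \cite{Pinsker} gives the exact linear risk over an ellipsoid in the Gaussian sequence model, where the inputs play no role. Our comparison of $R_N$ with $R_N^\rw$ uses his Gaussian prior argument. Mourtada \cite{Mourtada} found the exact random design risk when the parameter is unconstrained. The closest work is that of Pathak, Wainwright and Xiao \cite{PWX}, who characterize the random design risk over an ellipsoid, within a universal factor, by an optimization over prior covariances. Ayme and Loureiro \cite{AL} bound the risk of response weighted rules over ellipsoids. These results do not identify the worst design. Learning curves of Gaussian processes have mostly been studied through approximations and through bounds for a given spectrum \cite{SH}, whereas Corollary \ref{cor:gp} is an extremal inequality.

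The rare point lower bound is classical, so the work here is in the upper bounds. Section \ref{sec:framework} combines the residual fitting view of \cite{SW} with Hoeffding's orthogonality for degenerate U-statistics \cite{Hoeffding}. Similar products of centered operators occur in the higher order bias corrections of Robins, Li, Tchetgen and van der Vaart \cite{RLTV}.

\section{A framework for repeated fitting of leave one out residuals}
\label{sec:framework}

Fix positive numbers $b_0,\dots,b_{N-1}$ and put $b_N=0$. Define
$$
A_0(\tau)=1,\qquad A_k(\tau)=b_{k-1}\sqrt{1-\tau}\quad(k\ge1),\qquad
W_k(\tau)=\max\{A_k(\tau)^2,\,b_k^2\tau\}.
$$
In this section the filters are $g_k(\tau)=b_k\sqrt{\tau/W_k(\tau)}$ for $k<N$, and $g_N=0$.

We define an estimator $f_S$ for every set $S\subset\{1,\dots,N\}$ of observations. Let $f_\emptyset=0$, and for $|S|=N-k\ge1$ let
\begin{equation}\label{eq:alg}
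f_S=\frac1{|S|}\sum_{i\in S}\Big\{g_k(L)f_{S\setminus i}+\big(y_i-f_{S\setminus i}(x_i)\big)K^{g_k}_{x_i}\Big\}.
\end{equation}
The output is $f_D=f_{\{1,\dots,N\}}$, which is response weighted. Each term in braces has mean $g_k(L)f^*$. The leave one out estimator $f_{S\setminus i}$ serves only to reduce its variance.

\begin{theorem}\label{thm:framework}
For every $K$ and $\mu$, and every $f^*$ in the closed span of the $\phi_j$,
$$\bE\|f_D-f^*\|^2\le\|f^*\|_\Gamma^2+V\,\bE[\xi^2],$$
where
$$
\Gamma(\tau)=\sum_{k=0}^N\binom Nk^{-1}\big(A_k(\tau)-b_k\sqrt\tau\big)_+^2,\qquad
V=\sum_{k=0}^{N-1}\frac{b_k^2}{(N-k)\binom Nk}.
$$
\end{theorem}

\begin{proof}
Let $Z_i^kh=h(x_i)K^{g_k}_{x_i}-g_k(L)h$. This is a bounded linear map from $L^2_\mu$ to the square integrable, mean zero, $L^2_\mu$-valued functions of $x_i$. Since $W_kg_k^2=b_k^2\tau$, inequality \eqref{eq:budget} gives
\begin{equation}\label{eq:chain}
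\bE\|Z_i^kh\|_{W_k}^2=\bE\big[h(x_i)^2\|K^{g_k}_{x_i}\|_{W_k}^2\big]-\|g_k(L)h\|_{W_k}^2
\le b_k^2\langle h,(I-L)h\rangle\le\|h\|_{W_{k+1}}^2
\end{equation}
for $h$ in the closed span of the $\phi_j$.

Put $e_S=f^*-f_S$ and $h_k=f^*-g_k(L)f^*$. Then \eqref{eq:alg} reads
$$
e_S=h_k-\frac1{|S|}\sum_{i\in S}\big(Z_i^ke_{S\setminus i}+\xi_iK^{g_k}_{x_i}\big),\qquad e_\emptyset=h_N .
$$
Iterating this identity gives
\begin{align*}
f^*-f_D={}&\sum_{k=0}^N(-1)^k\,\mathrm{Av}\big[Z^0_{i_1}\cdots Z^{k-1}_{i_k}h_k\big]\\
&-\sum_{k=0}^{N-1}(-1)^k\,\mathrm{Av}\big[Z^0_{i_1}\cdots Z^{k-1}_{i_k}\,\xi_jK^{g_k}_{x_j}\big],
\end{align*}
where $\mathrm{Av}$ averages over all tuples of distinct indices $(i_1,\dots,i_k)$ or $(i_1,\dots,i_k,j)$.

Group the terms of the first sum by the set $\{i_1,\dots,i_k\}$, and those of the second sum by this set together with $j$. Terms in different groups are orthogonal. Indeed, conditioning on all inputs separates the two sums, and also separates different values of $j$. In the remaining cases some $x_{i_l}$ occurs in only one of the two terms, and integrating over it gives zero.

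At level $k$ the two sums have $\binom Nk$ and $(N-k)\binom Nk$ groups, respectively, all of the same size. By convexity, the average over a group has second moment at most that of a single term. Using $W_0\ge1$ and applying \eqref{eq:chain} $k$ times, we bound the second moments of single terms by
$$
\|h_k\|_{W_k}^2\qquad\text{and}\qquad\bE\big[\xi^2\|K_x^{g_k}\|_{W_k}^2\big]\le b_k^2\,\bE[\xi^2].
$$
The theorem follows because $W_k(1-g_k)^2=(A_k-b_k\sqrt\tau)_+^2$.
\end{proof}

The kernel and the input distribution do not appear in $\Gamma$ or $V$. It remains to choose the $b_k$ so that $\sup_\tau\tau^s\Gamma(\tau)+V\sigma^2$ meets the lower bound.

\section{Preliminaries}
\label{sec:pre}

The \emph{rare point problem} with mass $\tau\in(0,1]$ has $\calX=\{0,1\}$, $K(x,x')=\mathbf 1\{x=x'\}$ and $\mu(\{1\})=\tau$. At $x=0$ the response is zero. At $x=1$ it has mean $\pm\tau^{r-1/2}$ and variance $\sigma^2/\tau$. Then $Lf^*=\tau f^*$ and $\|f^*\|^2=\tau^s$, so both assumptions hold with equality.

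\begin{lemma}\label{lem:lower}
In the rare point problem every response weighted algorithm has error at least $\Psi_N(\tau)$. If $\sigma=0$, every algorithm has error at least $\Psi_N(\tau)$ for one of the two signs.
\end{lemma}

\begin{proof}
Condition on the inputs, of which $B$ equal $1$. A response weighted prediction at $1$ is $\sum_{x_i=1}\theta_iy_i$, with fixed $\theta_i$. Its contribution to the error is
$$
\tau^s\Big(1-\sum\theta_i\Big)^2+\sigma^2\sum\theta_i^2 .
$$
The minimum of this expression is $\tau^s$ if $B=0$, and $\tau^s\sigma^2/(\sigma^2+\tau^sB)$ otherwise. For the second claim, the data do not depend on the sign when $B=0$. On that event the error averaged over the sign is at least $\tau^s$.
\end{proof}

We now describe the choice of the $b_k$. Fix $p\in(0,1)$ and $\lambda>0$, and let $\nu=p/(1-p)$. Let $U\in(0,1)$ satisfy $\bP(U>u)=(1-u)^\lambda$. Given $U$, let $J\sim\mathrm{Bin}(N,pU)$. For $0\le k\le N$ put
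$$
\pi_k=\bP(J=k),\qquad P_k=\bP(J\ge k),\qquad c_k=\frac{P_{k+1}}{P_k},\qquad
\gamma_k=\binom Nk^{-1}\nu^{-k},
$$
where $P_{N+1}=0$. We take
\begin{equation}\label{eq:b}
b_k^2=\frac{P_{k+1}^2}{p\,\nu^k}.
\end{equation}
To bound the resulting function $\Gamma$, define
$$
q_0=c_0,\quad w_0=1,\qquad q_k=p+(1-p)c_k,\quad w_k=\frac{\gamma_kP_k^2}{(1-p)^2}\quad(1\le k\le N).
$$
All the $q_k$ lie in $(0,1)$. Finally let
$$
m_k=w_k(1-q_k),\qquad F(v)=v^{2s}\sum_{k=0}^Nw_k(1-q_kv)_+^2 .
$$

\begin{lemma}\label{lem:identity}
For $0\le k<N$,
\begin{equation}\label{eq:rec}
(N-k)p\,\pi_k=\lambda P_{k+1}+(k+1)(1-p)\pi_{k+1}.
\end{equation}
With the choice \eqref{eq:b} and $B\sim\mathrm{Bin}(N,p)$, we have
\begin{equation}\label{eq:value}
\tau^s\Gamma(\tau)\le p^sF\big(\sqrt{\tau/p}\big),\qquad
F(1)+\lambda V=1-q_0=\bE\Big[\frac\lambda{\lambda+B}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Let $t(u)=\bP(J>k\,|\,U=u)$. Then $t'(u)=(N-k)p\binom Nk(pu)^k(1-pu)^{N-k-1}$, and hence
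$$
(N-k)p\,\bP(J=k\,|\,U)-(k+1)(1-p)\bP(J=k+1\,|\,U)=(1-U)\,t'(U).
$$
The right side has mean $\lambda\int_0^1(1-u)^\lambda t'(u)\,du=\lambda\bE[t(U)]=\lambda P_{k+1}$. This proves \eqref{eq:rec}.

Let $v=\sqrt{\tau/p}$. The term $k=0$ of $\Gamma(\tau)$ is $(1-q_0v)_+^2$. For $k\ge1$ the term is
$$
\gamma_kP_k^2\Big(\sqrt{\tfrac{1-\tau}{1-p}}-c_kv\Big)_+^2\le w_k(1-q_kv)_+^2,
$$
because $\sqrt{(1-\tau)(1-p)}\le1-\sqrt{\tau p}=1-pv$. This proves the inequality in \eqref{eq:value}.

Multiplying \eqref{eq:rec} by $\gamma_kP_{k+1}/((N-k)p)$ gives
\begin{equation}\label{eq:tele}
\gamma_k\pi_kP_{k+1}=\frac{\lambda b_k^2}{(N-k)\binom Nk}+\gamma_{k+1}\pi_{k+1}P_{k+1}.
\end{equation}
On the left write $P_{k+1}=P_k-\pi_k$, and sum over $k<N$. Since $P_N=\pi_N$, we get $\pi_0=\sum_{k=0}^N\gamma_k\pi_k^2+\lambda V=F(1)+\lambda V$. Finally,
$1-q_0=\pi_0=\bE(1-pU)^N=\bE(1-U)^B=\bE[\lambda/(\lambda+B)]$.
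\end{proof}

\begin{lemma}\label{lem:q}
The following statements hold.
\begin{enumerate}
\item[{\rm(a)}] $q_1\ge\dots\ge q_N=p$, and $(k+1)q_k$ is nondecreasing for $0\le k\le N$.
\item[{\rm(b)}] $m_1\le q_0m_0/(1-p)$, and $m_{k+1}\le q_km_k$ for $1\le k<N$.
\item[{\rm(c)}] $(1-q_1)^2\le(1-p)(1-q_0)$.
\item[{\rm(d)}] $q_1\le(1+\lambda/N)q_0$, and $\dfrac{Np}{Np+\lambda+1}\le q_0\le\dfrac{Np}{Np+\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Dividing \eqref{eq:rec} by $P_{k+1}$ gives, for $k<N$,
\begin{equation}\label{eq:ric}
(N-k)p\,\frac{1-c_k}{c_k}=\lambda+(k+1)(1-p)(1-c_{k+1}).
\end{equation}

(a) We have $c_{N-1}>c_N=0$, and by \eqref{eq:ric} the inequality $c_{k+1}\ge c_{k+2}$ implies $c_k\ge c_{k+1}$. So $c_k$ is nonincreasing, which is the first claim.

For the second, write $c_k=\nu a_kd_k$ with $d_k=(N-k)/(k+1)$, and set $a_N=1$. By \eqref{eq:ric}, $a_k(1-c_{k+1})\le1-c_k$, so $a_k\le1$. Equation \eqref{eq:ric} can also be written as
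$$
\frac1{a_k}=1+\frac\lambda{(k+1)(1-p)}+\nu d_k-c_{k+1}.
$$
Suppose $k\le N-2$ and $a_{k+1}\le a_{k+2}$. Since $d_k$ is decreasing and convex,
$$c_{k+1}-c_{k+2}\le\nu a_{k+1}(d_{k+1}-d_{k+2})\le\nu(d_k-d_{k+1}),$$
and so $1/a_k\ge1/a_{k+1}$. By backward induction $a_k$ is nondecreasing. Therefore
$$(k+1)\big(p+(1-p)c_k\big)=p\big(k+1+(N-k)a_k\big)$$
has increments at least $p(1-a_k)\ge0$. This quantity equals $(k+1)q_k$ for $k\ge1$, and it is at least $q_0$ for $k=0$.

(b) We have $m_0=\gamma_0\pi_0P_0$, and $m_k=\gamma_k\pi_kP_k/(1-p)$ for $k\ge1$. By \eqref{eq:tele}, $\gamma_{k+1}\pi_{k+1}P_{k+1}\le c_k\gamma_k\pi_kP_k$. Also $c_k\le q_k$.

(c) Let $z=1-pU\in[1-p,1]$. The inequality of arithmetic and geometric means gives $1-z^N\ge N(1-z)z^{(N-1)/2}$. A nonincreasing and a nondecreasing function of $z$ have nonpositive covariance. Hence
$$
\pi_1=\bE\big[N(1-z)z^{N-1}\big]\le\bE\big[1-z^N\big]\,\bE\big[z^{(N-1)/2}\big]
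\le q_0\sqrt{\frac{\bE[z^N]}{1-p}} .
$$
Now use $\bE[z^N]=1-q_0$ and $1-q_1=(1-p)\pi_1/q_0$.

(d) The bounds on $q_0$ follow from \eqref{eq:ric} with $k=0$. The right side of \eqref{eq:ric} is nondecreasing in $k$. Comparing $k=0$ with $k=1$ yields $Nc_1\le Nc_0-c_0(1-c_1)$, which also holds for $N=1$ because then $c_1=0$. Using \eqref{eq:ric} with $k=0$ once more,
$$
Nq_1\le Np+(1-p)Nc_0-(1-p)c_0(1-c_1)=(N+\lambda)c_0 .\qedhere
$$
\end{proof}

\section{Error bounds for noise free learning}
\label{sec:free}

The idea is to measure the error in a norm that weakens from the source norm to the $L^2_\mu$ norm during the pass. Each step then gains a factor $1-p$.

\begin{proof}[Proof of Theorem \ref{thm:free}]
The function $p^s(1-p)^N$ is maximized at $p=s/(N+s)$, and Lemma \ref{lem:lower} gives $R_N\ge\Psi_N^*$.

For the upper bound we use the inequality
\begin{equation}\label{eq:elem}
1+2\log v+v^{2\alpha}\le2v^{1+\alpha},\qquad v>0,\quad0\le\alpha\le1 .
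\end{equation}
The two sides agree at $v=1$. The derivative of their difference with respect to $\log v$ is $2(1-v^{1+\alpha})+2\alpha(v^{2\alpha}-v^{1+\alpha})$. This is nonnegative for $v\le1$ and nonpositive for $v\ge1$, which proves \eqref{eq:elem}.

Let $f_t$ and $g_t$ be as in \eqref{eq:onepass}. Put $e_t=f^*-f_t$ and $\Omega_t(\tau)=(p/\tau)^{\alpha_t}$. Then $e_t=e_{t-1}-e_{t-1}(x_t)K_{x_t}^{g_t}$ and $\Omega_tg_t^2=p\tau$. Expanding the square and using \eqref{eq:budget},
$$
\bE\big[\|e_t\|_{\Omega_t}^2\,\big|\,e_{t-1}\big]\le\sum_j\big(\Omega_t-2\Omega_tg_t+p\big)(\tau_j)\,\langle e_{t-1},\phi_j\rangle^2 .
$$
Let $v=\sqrt{\tau/p}$, and note that $\alpha_t\le s\le1$ and $p/(1-p)=s/N$. By \eqref{eq:elem} and $1+x\le e^x$,
\begin{align*}
\Omega_t-2\Omega_tg_t+p&=\Omega_t\big(1-2pv^{1+\alpha_t}+pv^{2\alpha_t}\big)\le\Omega_t\,(1-p-2p\log v)\\
&\le(1-p)\,\Omega_t\,v^{-2s/N}=(1-p)\,\Omega_{t-1}.
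\end{align*}
Since $\Omega_N=1$ and $\Omega_0=(p/\tau)^s$, we conclude that
\begin{equation}\label{eq:homfree}
\bE\|f_N-f^*\|^2\le p^s(1-p)^N\|L^{-r}f^*\|^2 .
\end{equation}
The algorithm is response weighted, so $R_N\le R_N^\rw\le\Psi_N^*$.
\end{proof}

\section{Error bounds for learning with noise}
\label{sec:noise}

In this section $\sigma>0$, $p$ is a maximizer of $\Psi_N$, and $\lambda=\sigma^2/p^s$. A maximizer exists because $\Psi_N$ is continuous and $0<\Psi_N(\tau)\le\tau^s$. The main step is to show that, for the algorithm tuned to $p$, no eigenvalue is worse than $p$.

\begin{proposition}\label{prop:saddle}
In cases {\rm(i)} and {\rm(ii)} of Theorem \ref{thm:noise}, we have $p<1$ and $F(v)\le F(1)$ for all $v\ge0$. In the two limits described in that theorem, $p\to0$ and $\limsup q_0<1$.
\end{proposition}

We prove this in Section \ref{subsec:saddle}, after drawing its consequences.

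\begin{proof}[Proof of Theorem \ref{thm:noise}]
Run algorithm \eqref{eq:alg} with the choice \eqref{eq:b}. Theorem \ref{thm:framework}, \eqref{eq:value} and Proposition \ref{prop:saddle} give, for all $K$ and $\rho$,
\begin{equation}\label{eq:hom}
\bE\|f_D-f^*\|^2\le p^sF(1)\,\|L^{-r}f^*\|^2+V\,\bE[\xi^2].
\end{equation}
By \eqref{eq:value},
\begin{equation}\label{eq:sum}
p^sF(1)+V\sigma^2=p^s(1-q_0)=\Psi_N^* .
\end{equation}
Together with Lemma \ref{lem:lower} this proves $R_N^\rw=\Psi_N^*$.

To bound $R_N$ from below, fix $\varepsilon\in(0,1)$ and let $d=\lfloor1/p\rfloor$. Use the kernel $\mathbf 1\{x=x'\}$ on $\{0,1,\dots,d\}$, with mass $p$ on each nonzero point. Let $f^*(0)=0$, draw the other values independently from $N(0,(1-\varepsilon)p^s)$, and add $N(0,\sigma^2)$ noise. The Bayes risk is
$$
dp\;\bE\left[\frac{(1-\varepsilon)p^s\sigma^2}{\sigma^2+(1-\varepsilon)p^sB}\right]\ge(1-p)(1-\varepsilon)\Psi_N^* .
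$$
The target satisfies Assumption 2 exactly when it lies in the convex set $\mathcal C=\{f:f(0)=0,\ \|f\|^2\le p^s\}$. For such targets, projecting the output of an algorithm onto $\mathcal C$ does not increase its error. We have $\|f^*\|^2\le(1-\varepsilon)p^sY$ with $Y\sim\chi_d^2/d$. If $f^*\notin\mathcal C$, then $Y>1+\varepsilon$, and the projected output has squared error at most $4\|f^*\|^2\le4p^sY$. Hence
$$
R_N\ge(1-p)(1-\varepsilon)\Psi_N^*-4p^s\,\bE\big[Y\mathbf 1\{Y>1+\varepsilon\}\big].
$$
The last expectation tends to zero as $p\to0$, and $p^s/\Psi_N^*=1/(1-q_0)$ stays bounded. Since $\varepsilon$ is arbitrary, $R_N/\Psi_N^*\to1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gp}]
Let $\phi_j$ be the eigenfunctions of the covariance, and put $K(x,x')=\sum_j\omega_j^{1/(1+s)}\phi_j(x)\phi_j(x')$. The sum of $\phi_j^2$ over an eigenspace is invariant and hence constant. So $K(x,x)=\sum_j\omega_j^{1/(1+s)}\le1$. The same sum equals $\bE\|L^{-r}f^*\|^2$. Averaging \eqref{eq:homfree} or \eqref{eq:hom} over $f^*$ gives an estimator with average error at most $\Psi_N^*$. The posterior mean minimizes the average error.
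\end{proof}

\subsection{The worst eigenvalue}
\label{subsec:saddle}

\begin{proof}[Proof of Proposition \ref{prop:saddle}]
Steps 1 and 2 apply to both cases. Steps 3 and 4 treat case (i), and Step 5 treats case (ii).

\medskip
\noindent\emph{Step 1: $v=1$ is a critical point of $F$.}
Let $\tau_*=(\sigma^2/N)^{1/(1+s)}$. We have $\tau_*\le\frac12$ in both cases, provided $C_r\ge2^{1+s}$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Psi_N^*\ge\Psi_N(\tau_*)\ge\tau_*^s/2\ge\sigma^2/N>\Psi_N(1).
\end{equation}
So $p<1$ and $\Psi_N'(p)=0$.

Apply the algorithm with the choice \eqref{eq:b} to the rare point problem with an arbitrary mass $\tau$. Lemma \ref{lem:lower}, Theorem \ref{thm:framework} and \eqref{eq:value} give
$$\Psi_N(\tau)\le p^sF\big(\sqrt{\tau/p}\big)+V\sigma^2,$$
with equality at $\tau=p$. Both sides are differentiable there, so $F'(1)=0$. This says that
\begin{equation}\label{eq:foc}
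\sum_km_kq_k=sF(1),\qquad\text{or equivalently}\qquad\sum_km_kq_k=\frac s{1+s}\sum_km_k .
\end{equation}

\medskip
\noindent\emph{Step 2: the interval $[0,v_0]$, where $v_0=1/q_0$.}
Let $\bar F(v)=v^{2s}\sum_kw_k(1-q_kv)^2$. Then $\bar F\ge F$, with equality near $v=1$. We have $\bar F'(v)=2v^{2s-1}H(v)$, where
$$H(v)=\sum_kw_k(1-q_kv)\big(s-(1+s)q_kv\big)$$
is a convex quadratic with $H(1)=0$. Suppose that
\begin{equation}\label{eq:soc}
H'(1)=\sum_kw_kq_k\big((2s+2)q_k-(2s+1)\big)\le0 .
\end{equation}
Then $H\ge0$ on $[0,1]$, while on $[1,\infty)$ it is first nonpositive and then nonnegative. Consequently
\begin{equation}\label{eq:head}
\max_{[0,v_0]}F\le\max\{F(1),\bar F(v_0)\}.
\end{equation}

\medskip
\noindent\emph{Step 3: bounds on the $q_k$ in case {\rm(i)}.}
Let $T_k=m_k^{-1}\sum_{j\ge k}m_j(1-2q_j)$ and $T_{N+1}=0$. Since $s\le1$, \eqref{eq:foc} gives $T_0\ge0$. For $k\ge1$, Lemma \ref{lem:q}(b) gives
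$$T_k\le1-2q_k+q_k(T_{k+1})_+,$$
so $T_k\le1-q_k$ by backward induction. By Lemma \ref{lem:q}(a) it follows that $(T_2)_+\le1-\frac23q_1$. Therefore
$$
T_1\le1-q_1-\tfrac23q_1^2\le\tfrac32(1-q_1)^2\le\tfrac32(1-p)(1-q_0).
$$
The second inequality holds because $\frac12-2q+\frac{13}6q^2$ has no real root, and the third is Lemma \ref{lem:q}(c). Using Lemma \ref{lem:q}(b) again,
$$
0\le T_0\le1-2q_0+\tfrac32q_0(1-q_0)=\tfrac12(2-3q_0)(1+q_0).
$$
Thus $q_0\le\frac23$. Also $q_0\le s$, since $m_0q_0\le sF(1)\le sm_0$ by \eqref{eq:foc} and \eqref{eq:value}.

Next let $\epsilon=\lambda/N$. By \eqref{eq:foc} and Lemma \ref{lem:q}(a),(d),
$$
\frac s{1+s}\le\max_kq_k\le(1+\epsilon)q_0\le\frac{(1+\epsilon)p}{p+\epsilon},
$$
which implies $p\ge s\epsilon/(1+2\epsilon)$. If $\epsilon>\frac1{20}$, then $\sigma^2/N=\epsilon p^s>\frac1{20}(s/22)^s\ge\frac1{440}$, contrary to the hypothesis. So $\epsilon\le\frac1{20}$, and for all $k$,
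\begin{equation}\label{eq:qmax}
q_k\le\tfrac{21}{20}q_0\le\tfrac{21}{20}\min\{s,\tfrac23\}\le\frac{2s+1}{2s+2}.
\end{equation}
The last inequality holds because the right side is positive, increasing and concave in $s$, and equals $\frac7{10}$ at $s=\frac23$. This proves \eqref{eq:soc}, and hence \eqref{eq:head}.

Finally, $q_0\le\frac23$ and Lemma \ref{lem:q}(d) give $Np\le2(\lambda+1)$, so $p^{1+s}\le2(1+\sigma^2)/N$. This proves the claim about the limit $N/(1+\sigma^2)\to\infty$.

\medskip
\noindent\emph{Step 4: the interval $[v_0,\infty)$ in case {\rm(i)}.}
We compare term $k+1$ at $v$ with term $k$ at $v/2$. We claim that, for $0\le k<N$,
\begin{equation}\label{eq:shift}
4w_{k+1}(1-q_{k+1}v)^2\le w_k(1-q_kv/2)_+^2
\end{equation}
in each of the following situations:
\begin{enumerate}
\item[(A)] $v\ge v_0$ and $q_{k+1}v<1$;
\item[(B)] $v=v_0$ and $q_{k+1}v_0\ge1$.
\end{enumerate}
We also claim that the inequality is strict for $k=0$ and $v=v_0$.

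In situation (A), $q_{k+1}\ge q_k/2$ implies that $(1-q_{k+1}v)/(1-q_kv/2)$ is positive and nonincreasing on $[0,1/q_{k+1})$. Since $v_0\ge\frac32$, it suffices to check $v=v_0$ when $k=0$, and $v=\frac32$ when $k\ge1$.

Let $k=0$, and put $\zeta=\sqrt{1-q_0}$ and $\eta=1-q_1$. By (A), Lemma \ref{lem:q}(c) and $q_0\le\frac23$, we have $\zeta^2<\eta\le\zeta\le3\zeta^2$. Parts (b) and (c) of the same lemma give
$$w_1\le\frac{q_0\zeta^2}{(1-p)\eta}\le\frac{q_0\zeta^4}{\eta^3}.$$
The function $(\eta-\zeta^2)^2/\eta^3$ is increasing on $[\zeta^2,3\zeta^2]$, so we may replace $\eta$ by $\zeta$ in
$$
w_1(1-q_1v_0)^2\le\frac{\zeta^4(\eta-\zeta^2)^2}{(1-\zeta^2)\,\eta^3}
\le\zeta^2(1-\zeta^2)\,\frac\zeta{(1+\zeta)^2}<\frac1{16}.
$$
This is the strict form of \eqref{eq:shift}.

Let $k\ge1$, and put $q=q_k$ and $q'=q_{k+1}$. Then $\frac23q\le q'<\frac23$ and $w_{k+1}/w_k\le q(1-q)/(1-q')$. The function $(1-\frac32q')^2/(1-q')$ is decreasing on $[0,\frac23]$. So it suffices to prove
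$$4q(1-q)^3\le\big(1-\tfrac23q\big)\big(1-\tfrac34q\big)^2 .$$
With $x=q/(1-q)$ this reads $4x\le(1+x)(1+\frac x3)(1+\frac x4)^2$. Since $x^3\ge2x^2-x$, the right side minus the left side is
$$
1-\tfrac{13}6x+\tfrac{17}{16}x^2+\tfrac14x^3+\tfrac1{48}x^4\ge\big(1-\tfrac54x\big)^2+\tfrac1{12}x\ge0 .
$$

In situation (B), \eqref{eq:qmax} gives $|1-q_{k+1}v_0|\le\frac1{20}$ and $1-q_kv_0/2\ge\frac{19}{40}$. Lemma \ref{lem:q}(a),(b) gives $w_{k+1}\le w_k$ for $k\ge1$. It also gives $w_1\le\frac14(\frac3{10})^{-2}<3$, because $p\le q_1\le\frac7{10}$. Since $\frac3{100}<(\frac{19}{40})^2$, inequality \eqref{eq:shift} holds strictly. The claims are proved.

The term $k=0$ vanishes in $\bar F(v_0)$, and in $F(v)$ for $v\ge v_0$. Summing \eqref{eq:shift} over $k$ and using $4^s\le4$, we get
$$
F(v)\le F(v/2)\quad\text{for }v\ge v_0,\qquad\qquad\bar F(v_0)<F(v_0/2).
$$
By the first inequality, $\sup F=\max_{[0,v_0]}F$. By the second, this maximum exceeds $\bar F(v_0)$. So \eqref{eq:head} gives $\sup F=F(1)$.

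\medskip
\noindent\emph{Step 5: case {\rm(ii)}.}
Fix $r$, and take any sequence of pairs $(N,\sigma)$ with $N/\max(\sigma^2,\sigma^{-1/r})\to\infty$. To obtain $C_r$ it suffices to show that $\sup F=F(1)$ eventually along every such sequence.

We have $\tau_*\to0$ and $N\tau_*\to\infty$. By \eqref{eq:jensen}, $p^s\ge\tau_*^s/2$. Using $1/B\le2/(B+1)$ for $B\ge1$, and $\bE[1/(B+1)]\le1/(Np)$, we also get
$$
\frac{\tau_*^s}2\le\Psi_N(p)\le p^se^{-Np}+\frac{2\sigma^2}{Np}\le\Big(\frac s{eN}\Big)^s+\frac{2\tau_*^{1+s}}p .
$$
The first term on the right is $o(\tau_*^s)$. Hence $p\asymp\tau_*\to0$ and $\lambda\asymp Np\to\infty$.

By Lemma \ref{lem:q}(d), eventually $q_0$ stays in a compact subinterval of $(0,1)$, and $q_1\le\bar q$ for some constant $\bar q<1$. By parts (a) and (b), $q_k\ge q_0/(k+1)$ and $w_k\le\bar q^{\,k-1}w_1$ for $k\ge1$. Since $w_1=q_0^2/(Np(1-p))\to0$, we obtain
$$
\sum_{k\ge1}w_k\le\sum_{k\ge1}w_kq_k^{-2s}\to0 .
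$$
Now \eqref{eq:foc} gives $q_0\to s/(1+s)$, so $H'(1)\to-s/(1+s)$ and \eqref{eq:head} holds eventually. The same sums show that $\bar F(v_0)\to0$ and $\sup_{v\ge v_0}F(v)\to0$, whereas $F(1)\ge(1-q_0)^2$ stays away from zero. Thus $\sup F=F(1)$ eventually. A sequence with fixed $\sigma$ and $N\to\infty$ is a special case, so the remaining claim about limits also follows.
\end{proof}

In Step 5, Lemma \ref{lem:q}(d) also gives $Np/\lambda\to s$. Together with \eqref{eq:sum}, this yields the asymptotic form of $\Psi_N^*$ stated after Theorem \ref{thm:noise}.

\section{Error bounds for an unknown input distribution}
\label{sec:unknown}

We replace $\mu$ by the empirical distribution of all available inputs, including the test input. This is a standard transductive device. It works here because, for $r\le\frac12$, sampling does not increase the source norm on average.

\begin{lemma}\label{lem:source}
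Let $0<r\le\frac12$. Let $\hat\mu$ be the empirical distribution of an i.i.d.\ sample from $\mu$, and let $\hat L$ be the corresponding integral operator. Then $\bE\|\hat L^{-r}f\|_{\hat\mu}^2\le\|L^{-r}f\|^2$.
\end{lemma}

\begin{proof}
We may assume that the right side is finite. If $s=1$, then $f$ agrees almost everywhere with some $h\in\calH_K$ with $\|h\|_K=\|L^{-1/2}f\|$. Hence $\|\hat L^{-1/2}f\|_{\hat\mu}\le\|h\|_K$ almost surely. If $s<1$, then
$$
\|L^{-r}f\|^2=\frac{\sin\pi s}\pi\int_0^\infty t^{-s-1}\inf_{h\in\calH_K}\big\{\|f-h\|^2+t\|h\|_K^2\big\}\,dt,
$$
because the infimum equals $\langle f,t(L+t)^{-1}f\rangle$. The same formula holds for $\hat\mu$. The expectation of an infimum is at most the infimum of the expectations, and $\bE\|f-h\|_{\hat\mu}^2=\|f-h\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pool}]
Let $n=N+M+1$, and consider the following auxiliary experiment. Draw $x_1,\dots,x_n$ from $\mu$, with empirical distribution $\hat\mu$. Independently draw uniform indices $I_0,\dots,I_N$ from $\{1,\dots,n\}$, with replacement. For $1\le i\le N$ draw a fresh response from $\rho(\cdot|x_{I_i})$. Run the algorithm of Theorem \ref{thm:free} or \ref{thm:noise} for $(K,\hat\mu)$ on these $N$ observations, and let $\ell$ be its squared error at $x_{I_0}$. Condition on $x_1,\dots,x_n$, apply \eqref{eq:homfree} or \eqref{eq:hom}, and then use Lemma \ref{lem:source}. This gives $\bE[\ell]\le\Psi_N^*$.

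Suppose $\sigma>0$, and let $G$ be the event that all the indices are distinct. Then $\bP(G)\ge(1-N/n)^N$. Given $G$, the labeled observations, the test input and the other $M$ inputs are distributed as in the actual learning problem. So the rule that forms $\hat\mu$ from the $N+M$ inputs and the test input, and then runs the algorithm for $(K,\hat\mu)$, has error $\bE[\ell\,|\,G]\le\Psi_N^*/\bP(G)$.

Suppose $\sigma=0$, and let $G$ be the event $I_0\notin\{I_1,\dots,I_N\}$. Then $\bP(G)=(1-1/n)^N\ge1-N/n$. Condition on $G$ and on the pattern of ties among $I_1,\dots,I_N$. Equal inputs have equal responses, so the learner can reproduce this experiment by repeating its labeled observations according to the pattern. Any unused ones serve as unlabeled inputs. Drawing the pattern from its conditional law gives a randomized rule with error $\bE[\ell\,|\,G]\le\Psi_N^*/\bP(G)$. Averaging the prediction over the pattern does not increase the error.

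In both cases the rule is response weighted, and $(1-N/n)^{-1}=1+N/(M+1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:supervised}]
(i) Take $f^*\in\calH_K$ with $\|f^*\|_K\le1$, and regard $L$ as an operator on $\calH_K$. Let $f_0=0$ and $f_t=f_{t-1}+(y_t-f_{t-1}(x_t))K(x_t,\cdot)$. The algorithm outputs $\bar f=\frac1{N+1}\sum_{t=0}^Nf_t$.

Put $e_t=f^*-f_t$ and $u_t=\bE\|e_t\|_K^2$, using one fictitious observation to define $u_{N+1}$. Expanding a square gives $\bE\|e_t\|^2\le u_t-u_{t+1}$, as in \cite{CLW}. Since $\bE[e_{t+i}\,|\,e_t]=(I-L)^ie_t$,
$$
(N+1)^2\,\bE\|\bar f-f^*\|^2=\sum_{t=0}^N\bE\langle e_t,\psi_{N-t}(L)e_t\rangle_K,\qquad
\psi_j(\tau)=\tau+2\tau\sum_{i=1}^j(1-\tau)^i .
$$
We have $\psi_j(\tau)\le\tau+2(1-e^{-j\tau})\le\tau+\frac23(1+j\tau)$, because the minimum of $\frac23(1+x)-2(1-e^{-x})$ is $\frac23(\log3-1)>0$. So the sum is at most
$$
\sum_{t=0}^N(u_t-u_{t+1})+\frac23\sum_{t=0}^N\big((N+1-t)u_t-(N-t)u_{t+1}\big)\le1+\frac23(N+1).
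$$

(ii) Let $\calX$ consist of three unit vectors in the plane at mutual angles of $120^\circ$, with the linear kernel. Let $f^*=\pm\langle z,\cdot\rangle$, where $z\in\calX$ and the sign are uniformly random. With probability $\frac{12}{13}$ let $\mu$ be uniform on $\calX$, and otherwise let it be uniform on $\calX\setminus\{z\}$.

Consider the outcomes in which $|y_1|=\frac12$ and the test input $x$ differs from $x_1$. Those with $f^*(x)=-2y_1$ have total probability $\frac{12}{13}\cdot\frac29=\frac{16}{78}$. Those with $f^*(x)=y_1$ have total probability $\frac{16}{78}+\frac1{26}=\frac{19}{78}$. In both cases $(x_1,y_1,x)$ is uniform on the same twelve values. The two possible targets differ by $\frac32$, so the Bayes risk is at least $\frac94\cdot\frac{16\cdot19}{35\cdot78}=\frac{114}{455}$.
\end{proof}

\section{Conclusions and discussions}
\label{sec:conclusion}

When the input distribution is available, no bounded kernel and no input distribution is harder than a single rare point. In the ranges covered by our theorems, this holds exactly for all algorithms without noise, and exactly for response weighted algorithms with noise. Averaging preserves the response weighted property \cite{SW}, so $\Psi_N^*$ is also a lower bound for distributed KRR and its bias corrected version, for every number of machines.

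Three questions remain open. The first is the best constant without unlabeled data. For $r=\frac12$ and $\sigma=0$ we have shown only that it lies between $1/e$ and $2/3$. The second is whether the rare point is still the worst case when $r>\frac12$ and the noise is very small or absent, since both \eqref{eq:elem} and the halving argument in Step 4 use $s\le1$. The third is computational. Given the operator $L$, algorithm \eqref{eq:onepass} needs one pass over the data, but a direct evaluation of \eqref{eq:alg} visits all $2^N$ subsets of the sample. We do not know whether the exact risk under noise can be attained in polynomial time.

\end{document}
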